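\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\s}{\mathbf{s}}

\begin{document}

\title{Scheduling Energy Harvesting Nodes: An Imitation Argument for the Optimality of the Myopic Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An access point shares $K$ channels among $N$ energy harvesting (EH) nodes whose batteries it cannot see, and a scheduled node is able to transmit with probability $p$. Blasco and G\"und\"uz showed that the myopic policy (MP) is optimal when a transmission resets the node, under a condition on the slopes of the reward function. A short proof of their theorem is given. Any policy that passes over a better node is compared with a policy that schedules that node and then imitates it. The imitator gains at once, and can lose only until one particular node next transmits. No value function has to be analysed. The argument needs weaker hypotheses than the original, and its constant is sharp under these hypotheses. The same comparison, with one lemma on binary words, also proves that MP is optimal for batteryless nodes.
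\end{abstract}

\section{Introduction}

A wireless node that runs on harvested energy is worth scheduling only if it has energy to spend. An access point (AP) that hears only from the nodes it schedules must estimate this energy from past transmissions. Its task is a restless multi-armed bandit (RMAB) problem \cite{Whittle}, and such problems are intractable in general \cite{PT}. It is therefore useful to know when the myopic policy (MP), which looks only at the current time slot (TS), is optimal.

The main theorem of Blasco and G\"und\"uz \cite[Theorem~1]{BG} gives such a condition for nodes that are reset when they transmit. Its proof bounds the change in the value of MP when the belief state of one node is changed. That change can alter the ranking of the nodes, and with it the later decisions of MP. The bound is consequently obtained by a backward induction on a pseudo value function, with a separate case for each way in which the node can enter the schedule.

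We avoid this difficulty by holding the decisions fixed. If two systems take the same decisions and differ in one node, their rewards differ only when that node is scheduled, and its first transmission makes them identical. The expected difference is then bounded by a geometric sum, which can be written down directly. Our contributions are the following, with the theorems numbered as in \cite{BG}.
\begin{itemize}
\item We prove the main theorem (Theorem~\ref{thm:1}) by one comparison of two policies (Lemma~\ref{lem:main}). The proof does not use the monotonicity of the belief update, the decomposability of the reward, or the round robin structure of MP.
\item We verify its hypotheses for the energy harvesting (EH) model (Theorem~\ref{thm:2}) from an exact recursion for the battery increments.
\item We apply the same comparison to batteryless nodes (Theorem~\ref{thm:3}).
\end{itemize}

Section~\ref{sec:rel} reviews earlier proofs. Section~\ref{sec:model} describes the model and the imitating policy. Section~\ref{sec:reset} proves the main theorem, Section~\ref{sec:nobat} treats batteryless nodes, and Section~\ref{sec:con} concludes.

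\section{Related Work}\label{sec:rel}

For identical, positively correlated two-state channels, MP is shown to be optimal in \cite{ALJZK} for one play per TS, and in \cite{AL} for several. The proof in \cite{AL} establishes two inequalities for a list policy by a joint induction. An induction of the same kind is used in \cite{LWZhang} for noisy observations. Reference \cite{LWZ} proves optimality for identical arms whose evolution is reset by every play. A survey is given in \cite[Section~7]{NM}.

Regular reward functions were introduced in \cite{WC}. That work and \cite{WCLA} weigh an immediate gain against a bound on the future loss, obtained by backward induction. Reference \cite{BG} follows this route, and it contains the only earlier proof of the main theorem known to us. The round robin results of \cite{ISS} and \cite{BGD} concern nodes that are always operative.

Our tools are familiar ones. Interchange arguments are classical in scheduling \cite{Bertsekas}. Letting two policies share their channel outcomes is standard in age-of-information scheduling \cite{Kadota,Sun}. The balance of gain and loss in Lemma~\ref{lem:main} is that of \cite[Lemmas~2 and~3]{BG}, and the simplification comes from proving it for an arbitrary fixed policy. In the batteryless case the saving is more modest, since Lemma~\ref{lem:queue} is a version for binary words of the two inequalities in \cite[Lemma~3]{AL}. We prove it in full. The only outside result we use is the principle of optimality for finite-horizon problems in belief-state form \cite{Bertsekas}.

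\section{System Model}\label{sec:model}

We use the model of \cite{BG}. In TS $n=1,\ldots,T$ the AP schedules a set $\K(n)$ of $K$ out of $N$ statistically identical nodes. A scheduled node is \emph{operative} with probability $p$. This is decided by a coin that is independent of everything else and is seen only after scheduling. A scheduled, operative node is \emph{active}, and all other nodes are \emph{idle}. An active node spends all its energy and delivers one unit of throughput per unit of energy.

Each node has its own independent EH process, a Markov chain on $\{0,1\}$ with transition probabilities $p_{ab}$, where $p_{11}\ge p_{01}$. A step that ends in state $1$ supplies one unit of energy.

In both settings below, the AP's knowledge of node $i$ is summarised by a belief $s_i(n)\in[0,1]$, and the vector $\s(n)$ is the state of a Markov decision process. The value of a policy $\pi$ is
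\begin{equation}
J(\pi)=\E\sum_{n=1}^{T}\beta^{n-1}R\big(\s_{\K(n)}(n)\big),
\end{equation}
where $0<\beta\le1$ and $R$ is a symmetric function of the $K$ scheduled beliefs. MP schedules $K$ nodes with the largest beliefs, breaking ties in any way.

Once the initial vector $\s$ is given, we regard a policy as a fixed map from past observations to decisions. In this form it can also be run on a system that starts from another vector.

Let $Q_t(\s,\K)$ be the largest value, over a horizon of $t$ TSs, of a policy whose first decision is $\K$. We begin with the usual reduction to an exchange of two nodes.

\begin{lem}\label{lem:swap}
MP is optimal for horizon $T$ if
\begin{equation}\label{eq:swap}
Q_t\big(\s,(\K\setminus\{i\})\cup\{j\}\big)\ge Q_t(\s,\K)
\end{equation}
for all $t\le T$, all $\s$ and $\K$, and all $i\in\K$, $j\notin\K$ with $s_j\ge s_i$.
\end{lem}
\begin{IEEEproof}
Any $\K$ can be turned into the set chosen by MP through such replacements. Hence MP attains the maximum in the Bellman equation in every state and every TS.
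\end{IEEEproof}

We shall prove \eqref{eq:swap} with the following policy.

\begin{defn}\label{def:imit}
Let $\pi$ schedule $i$ but not $j$ in TS~1. Its \emph{imitator} $\pi'$ schedules $j$ in place of $i$ in TS~1. Then:
\begin{itemize}
\item if $j$ is inoperative (\emph{failure}), $\pi'$ continues as $\pi$ does after finding $i$ inoperative;
\item if $j$ is operative (\emph{success}), $\pi'$ continues as $\pi$ with the names $i$ and $j$ exchanged in all decisions and observations, including those of TS~1.
\end{itemize}
\end{defn}

The imitator uses only its own observations, so it is an admissible policy. To compare it with $\pi$, use the same coin in TS~1 for $i$ under $\pi$ and for $j$ under $\pi'$, and common coins for the other scheduled nodes. On a failure, $i$ and $j$ are idle under both policies, and the two systems evolve identically. On a success, $\pi'$ is, up to names, the policy $\pi$ run with the initial beliefs $s_i$ and $s_j$ exchanged.

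\section{Nodes That Are Reset by a Transmission}\label{sec:reset}

Here each node has a battery of capacity $B$ and cannot harvest while it transmits. An active node starts the next TS with an empty battery and a fresh EH state, which equals $a$ with probability $e_a$. All that matters about a node is therefore the number $l$ of TSs for which it has since been idle. Its belief is $z_l$, its expected battery level divided by $B$. With $\tau(z_l)=z_{l+1}$, the beliefs evolve as
\begin{equation}\label{eq:dyn}
s_i(n+1)=\begin{cases}0&\text{if $i$ is active in TS $n$},\\ \tau(s_i(n))&\text{otherwise},\end{cases}
\end{equation}
and the expected throughput in a TS is
\begin{equation}\label{eq:lin}
R(\s_\K)=pB\sum_{i\in\K}s_i .
\end{equation}

\begin{property}\label{prop}
If $p_{11}\ge p_{01}$ and $e_0\le p_{10}/(p_{01}+p_{10})$, then $\tau$ is well defined on $\{z_0,z_1,\ldots\}$ and satisfies
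\begin{equation}\label{eq:contr}
|\tau(x)-\tau(y)|\le|x-y|.
\end{equation}
\end{property}
\begin{IEEEproof}
See Appendix~\ref{app:A}.
\end{IEEEproof}

\subsection{Definitions}

The main theorem concerns the dynamics \eqref{eq:dyn} for general $\tau$ and $R$. Let the beliefs lie in any set $\mathcal S\subseteq[0,1]$ that contains $0$.

\begin{defn}
A map $\tau:\mathcal S\to\mathcal S$ is \emph{contracting} if it satisfies \eqref{eq:contr}.
\end{defn}

\begin{defn}
For $0\le\Delta_l\le\Delta_u$, a symmetric function $R:\mathcal S^K\to\mathbb R$ has \emph{slopes in} $[\Delta_l,\Delta_u]$ if
\begin{equation}\label{eq:slope}
\Delta_l(x-y)\le R(x,\mathbf r)-R(y,\mathbf r)\le\Delta_u(x-y)
\end{equation}
for all $x\ge y$ in $\mathcal S$ and all $\mathbf r\in\mathcal S^{K-1}$.
\end{defn}

The bounded regular functions of \cite{BG} are symmetric, increasing and affine in each variable, with $R(1,\mathbf r)-R(0,\mathbf r)\in[\Delta_l,\Delta_u]$. They therefore satisfy \eqref{eq:slope}. Finally, let
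\begin{equation}
\gamma_t\triangleq p\sum_{k=1}^{t-1}\beta^k(1-p)^{k-1}.
\end{equation}
This sequence is nondecreasing and bounded by $1$.

\subsection{Proof of the optimality of MP}

The next lemma holds for every policy, optimal or not.

\begin{lem}\label{lem:main}
Let $\tau$ be contracting and let $R$ have slopes in $[\Delta_l,\Delta_u]$. Let $\pi$ schedule $i$ but not $j$ in TS~1, where $\delta=s_j-s_i\ge0$. Then, over a horizon of $t$ TSs,
\begin{equation}\label{eq:main}
J(\pi')-J(\pi)\ge\delta\,(\Delta_l-\gamma_t\Delta_u).
\end{equation}
\end{lem}
\begin{IEEEproof}
In TS~1 the imitator gains at least $\Delta_l\delta$, by \eqref{eq:slope}. After a failure it loses nothing.

After a success, which has probability $p$, exchange the names $i$ and $j$ in the imitator's system and give both systems the same coins. From TS~2 on they take the same decisions. In TS~2 their beliefs differ only at node $j$, which has $\tau(s_j)$ in one system and $\tau(s_i)$ in the other. By \eqref{eq:contr} this gap is at most $\delta$ while $j$ stays idle, and by \eqref{eq:dyn} it vanishes once $j$ has been active.

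The imitator can thus lose only when $j$ is scheduled, and it then loses at most $\Delta_u\delta$. The $k$th such occasion falls in TS $k+1$ or later, so its discount factor is at most $\beta^k$. It causes a loss only if $j$ was inoperative on the $k-1$ earlier occasions, an event of probability at most $(1-p)^{k-1}$. The expected discounted loss is therefore at most
\[
p\sum_{k=1}^{t-1}\beta^k(1-p)^{k-1}\Delta_u\delta=\gamma_t\Delta_u\delta .
\]
\end{IEEEproof}

\begin{thm}\label{thm:1}
If $\tau$ is contracting, $R$ has slopes in $[\Delta_l,\Delta_u]$, and $\Delta_l\ge\gamma_T\Delta_u$, then MP is optimal.
\end{thm}
\begin{IEEEproof}
For $t\le T$, apply Lemma~\ref{lem:main} to a policy that attains $Q_t(\s,\K)$. Since $\gamma_t\le\gamma_T$, this gives \eqref{eq:swap}, and Lemma~\ref{lem:swap} applies.
\end{IEEEproof}

This contains \cite[Theorem~1]{BG}, which assumes that $\tau$ is increasing as well as contracting, that $R$ is bounded and regular, and that
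\[
\Delta_l\ge\Delta_u\,\beta p\,\frac{1-(\beta(1-p))^{T+1}}{1-\beta(1-p)}=\gamma_{T+2}\Delta_u .
\]
The result for the EH network follows at once.

\begin{thm}\label{thm:2}
If $p_{11}\ge p_{01}$ and $e_0\le p_{10}/(p_{01}+p_{10})$, then MP is optimal for the throughput \eqref{eq:lin}.
\end{thm}
\begin{IEEEproof}
Use Property~\ref{prop} and Theorem~\ref{thm:1}, with $\Delta_l=\Delta_u=pB$ and $\gamma_T\le1$.
\end{IEEEproof}

\begin{rem}
Under the hypotheses of Theorem~\ref{thm:1}, the constant $\gamma_T$ cannot be lowered. Take $N=2$, $K=1$, $T\ge2$, $\epsilon=1/T$, $\tau(x)=\min\{x+\epsilon,1\}$ and $(s_i,s_j)=(0,\epsilon)$. Let $R$ have slope $\Delta_l$ on $[0,\epsilon]$ and $\Delta_u$ on $[\epsilon,1]$, and let $\pi$ be the policy that starts with $i$ and whose imitator is MP. After a success, $\pi$ schedules $j$ in every TS until it is active, and earns $\Delta_u\epsilon$ more than MP each time. So \eqref{eq:main} is an equality, and MP is not optimal if $\Delta_l<\gamma_T\Delta_u$.
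\end{rem}

\begin{rem}
A footnote in \cite{BG} allows $\tau$ to have Lipschitz constant $\alpha$ with $\alpha\beta\le1$. The discounted gap on the $k$th occasion is then at most $(\alpha\beta)^k\delta$, so the proof holds with $\alpha\beta$ in place of $\beta$ in $\gamma_T$.
\end{rem}

\section{Batteryless Nodes}\label{sec:nobat}

In the second setting of \cite{BG} energy cannot be stored, and scheduling does not affect the EH processes. An active node reveals its current EH state and delivers that amount of throughput. The initial states are independent, the belief $s_i$ is the probability that node $i$ is in state $1$, and $R(\s_\K)=p\sum_{i\in\K}s_i$. The next belief is $p_{11}$ or $p_{01}$ for an active node found in state $1$ or $0$, respectively. For an idle node it is
\[
\tau(s)=p_{01}+(p_{11}-p_{01})s\in[p_{01},p_{11}].
\]

The \emph{queue rule} keeps the nodes in a list, schedules the first $K$, and moves every active node found in state $0$ to the back. Started from a list in decreasing order of belief, it is a version of MP. Indeed, suppose that the first $K$ nodes have the largest beliefs and that the rest follow in decreasing order. After one TS, the scheduled nodes that were not moved still have beliefs at least as large as the unscheduled nodes. The latter keep their order, and the moved nodes have the least possible belief, $p_{01}$. So the supposition persists.

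We write the EH states along the list as a binary word, and $u,v,w$ denote possibly empty words. Let $W_t(x)$ be the expected discounted throughput of $t$ TSs of the queue rule when the states in the first of these TSs form the word $x$. Let $G_t(x)=\E\,W_t(\tilde x)$, where $\tilde x$ arises from $x$ by one independent Markov transition of each digit. We set $W_0=G_0=0$.

\subsection{Proof of the optimality of MP}

The next lemma takes the place of the geometric sum as the bound on the imitator's loss.

\begin{lem}\label{lem:queue}
If $p_{11}\ge p_{01}$, then for every $t$ and $f\in\{W_t,G_t\}$:
\begin{enumerate}
\item[(a)] moving a $0$ backward or a $1$ forward in the word does not decrease $f$;
\item[(b)] moving any one digit backward increases $f$ by at most $1$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:B}.
\end{IEEEproof}

\begin{thm}\label{thm:3}
If $p_{11}\ge p_{01}$, then MP is optimal for batteryless nodes.
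\end{thm}
\begin{IEEEproof}
We prove \eqref{eq:swap} by induction on $t$. By the induction hypothesis and Lemma~\ref{lem:swap}, MP is optimal for horizon $t-1$; for $t=1$ this is vacuous. So $Q_t(\s,\K)$ is attained by the policy $\pi$ that schedules $\K$, sorts the nodes by their new beliefs, and then follows the queue rule. If $i$ is active in TS~1, we let $\pi$ put it first when its state is $1$ and last when its state is $0$. Other ties are broken by index.

We compare the realised throughputs of $\pi$ and its imitator, whose means are $J(\pi)$ and $J(\pi')$. On a failure they are equal. On a success, condition on the other coins of TS~1 and on the initial states of all nodes except $i$ and $j$. Let $\phi(a,b)$ be the conditional value of $\pi$ when $i$ and $j$ have initial states $a$ and $b$.

Passing to $\pi'$ amounts to exchanging $s_i$ and $s_j$. This leaves the probabilities of $(0,0)$ and $(1,1)$ unchanged, and moves probability $s_j-s_i\ge0$ from $(0,1)$ to $(1,0)$. It is thus enough to show that $\phi(1,0)\ge\phi(0,1)$.

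Since $\pi$ does not observe $j$ in TS~1, it sorts the nodes other than $i$ in the same way in both cases. Along the sorted list the initial states therefore read $1u0v$ and $u1v0$, respectively, with the same $u$ and $v$. Hence
\[
\phi(1,0)-\phi(0,1)=1+\beta\big[G_{t-1}(1u0v)-G_{t-1}(u1v0)\big].
\]
This is at least $1-\beta\ge0$, because Lemma~\ref{lem:queue} gives
\[
G_{t-1}(u1v0)\le G_{t-1}(1uv0)\le G_{t-1}(1u0v)+1 .
\]
\end{IEEEproof}

\begin{rem}
The sorting after TS~1 matters when $p<1$. A scheduled node of low belief may be inoperative, and the queue rule alone would keep it at the front, although MP need not schedule it again. The imitator handles this without further cases.
\end{rem}

\section{Conclusions}\label{sec:con}

We have derived the three optimality theorems of \cite{BG} by comparing a policy with its imitator. For nodes that are reset by a transmission, the comparison is all that is needed: scheduling the better node gains at least $\Delta_l\delta$ now and costs at most $\gamma_T\Delta_u\delta$ later. This explains the geometric factor in the original condition, and shows that the belief update need not be monotone, nor the reward decomposable.

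\appendices

\section{}\label{app:A}

We prove Property~\ref{prop}.\footnote{The calculation in Appendix~A of the arXiv version of \cite{BG} multiplies the probability that the battery is not full by the unconditional probability of harvesting. These events are dependent in general, so we work with their joint probability.} Let $X_0,X_1,\ldots$ be the EH states of an idle node after a reset, and let $S_l=X_1+\cdots+X_l$, with $S_0=0$. Then $Bz_l=\E\min\{S_l,B\}$. For integer $b$ put
\[
a_l(b)=\Pr(X_l=1,\ S_l\le b),
\]
so that $B(z_l-z_{l-1})=a_l(B)$ for $l\ge1$. Conditioning on $X_l$ gives
\begin{equation}\label{eq:rec}
a_{l+1}(b)=p_{01}\Pr(S_l\le b-1)+(p_{11}-p_{01})\,a_l(b-1).
\end{equation}

We claim that $a_{l+1}(b)\le a_l(b)$ for all $l$ and $b$. The hypothesis on $e_0$ says that $\Pr(X_1=1)\le e_1$. So $a_1(b)\le e_1=a_0(b)$ for $b\ge0$, and both sides vanish for $b<0$. The claim follows from \eqref{eq:rec} by induction on $l$, since $\Pr(S_l\le b-1)$ is nonincreasing in $l$ and $p_{11}\ge p_{01}$.

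The increments of $z_l$ are thus nonnegative and nonincreasing, which gives
\[
0\le z_{l+1}-z_{m+1}\le z_l-z_m\qquad(l\ge m).
\]
Hence $\tau$ is well defined and satisfies \eqref{eq:contr}.

\section{}\label{app:B}

We prove Lemma~\ref{lem:queue}. Each move in (a) is a succession of replacements of $01$ by $10$, and (a) implies (b) for the digit $1$. So (a) and (b) together are equivalent to
\begin{equation}\label{eq:star}
0\le f(uv0w)-f(u0vw)\le1\quad\text{for all }u,v,w.
\end{equation}
This holds for $W_0=G_0=0$. We pass from $G_{t-1}$ to $W_t$, and from $W_t$ to $G_t$.

\emph{From $G_{t-1}$ to $W_t$.} We have $W_t(x)=\E[r+\beta G_{t-1}(x')]$, where $r$ counts the active ones of $x$, and $x'$ is $x$ with its active zeros moved to the back. Regard $x=u0vw$ and $y=uv0w$ as two lists of the same nodes, and call the displayed zero $z$. Give each node the same coin in both lists, with one exception. If $z$ is scheduled only in $x$, then exactly one node $c$ of $v$ is scheduled only in $y$, and it receives the coin of $z$.

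The other active nodes earn the same in both lists. Moving their zeros to the back changes $u$, $v$ and $w$ in the same way in both, so we keep these letters for the changed words. There are three cases.
\begin{itemize}
\item Node $z$ is not active in $x$. The rewards agree, $x'=u0vw$ and $y'=uv0w$.
\item Node $z$ is active in both lists. The rewards agree and $x'=y'$.
\item Node $z$ is active in $x$ and node $c$ is active in $y$. Write $v=v_1cv_2$, so that $x'=uv_1cv_2w0$. If $c$ is a zero, the rewards agree, and $y'=uv_1v_20w0$ is $x'$ with a zero moved backward. If $c$ is a one, then $y$ earns one unit more, and $x'$ is $y'=uv_11v_20w$ with a zero moved backward.
\end{itemize}
By \eqref{eq:star} for $G_{t-1}$, the value of $r+\beta G_{t-1}$ for $y$ minus that for $x$ lies in $[1-\beta,1]$ in the very last situation, and in $[0,\beta]$ in all the others. Averaging over the coins gives \eqref{eq:star} for $W_t$.

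\emph{From $W_t$ to $G_t$.} Give each node the same transition in both lists. Two words that differ by moving one digit backward still do so after the transition, so (b) for $G_t$ follows by averaging. For (a), expand the transitions of two adjacent digits:
\begin{multline*}
G_t(u10w)-G_t(u01w)\\
=(p_{11}-p_{01})\,\E\big[W_t(\tilde u10\tilde w)-W_t(\tilde u01\tilde w)\big]\ge0 .
\end{multline*}
This completes the induction.

\end{document}
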